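# Screening the Sinkhorn Dual Before Seeing the Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Screenkhorn algorithm approximates regularized optimal transport by freezing some dual variables, selected by a test on the marginals. We ask whether these variables can be selected from the Gibbs kernel alone, before the marginals are known. They can, and we determine the price, defined as the fraction of the initial dual gap that remains.

With full knowledge of the problem, freezing a fraction $\gamma$ of the variables has worst-case price exactly $1/\lfloor1/\gamma\rfloor$. In particular, nothing can be guaranteed when $\gamma>1/2$. For $\gamma\le1/2$ and unknown marginals, the optimal price is of order $\gamma\log(1/\gamma)$ when the potentials have bounded range. For potentials of any range $D$, the fraction of the gap that can be closed is of order $\min\{1,\log(1/\gamma)/D\}$. No bound depends on the size or the spectrum of the kernel. The proof also shows that, on every graph Laplacian, block Gauss–Seidel with suitably sampled half-size blocks converges at an absolute rate.

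## 1 Introduction

Entropic regularization turns optimal transport (OT) between histograms into a matrix scaling problem (Cuturi, 2013). In many applications the ground cost is fixed, and one kernel is scaled to many different pairs of marginals.

Alaya, Bérar, Gasso and Rakotomamonjy (2019) proposed to shrink this problem by *screening*. Their Screenkhorn algorithm compares the marginals with the row and column sums of the kernel, keeps a prescribed budget of dual variables, and freezes the rest. Its error bounds grow with the number of frozen variables, and the test must be repeated for every pair of marginals. Later screening methods for OT discard entries of the plan instead (Su et al., 2023; Ye et al., 2026).

A screened solve is also one step of block coordinate descent. Known guarantees for such steps depend on conditioning. For batch Greenkhorn, the guaranteed progress is exponentially small in the ratio of cost to regularization (Kostic et al., 2022). For quadratic objectives, progress is governed by an expected projection (Gower and Richtárik, 2015). This has been estimated for uniform sampling (Tu et al., 2017) and volume sampling (Rodomanov and Kropotov, 2020), in terms of the spectrum.

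We ask how much of the problem a given budget can solve, and whether one needs the marginals to spend that budget well. To our knowledge, this has not been studied. Our contributions are as follows.

- We construct an *oblivious* screening rule: a random set, depending only on the kernel, that works for all marginals. It rests on an unbiased way of zeroing up to half of the coordinates of a vector, with controlled variance in the energy norm of any weighted graph.
- We prove lower bounds of matching order, both for the remaining gap and for the progress made.
- We compute the exact worst-case price of the best *informed* rule. For potentials of bounded range, ignoring the marginals costs a factor of order $\log(1/\gamma)$, where $\gamma$ is the screened fraction.
- We deduce a block Gauss–Seidel rate for Laplacians that is independent of both dimension and spectrum.

Section 2 recalls regularized OT. Section 3 constructs the rule, Section 4 states the guarantees and their optimality, and Section 5 gives consequences. All proofs are in the supplementary material.

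*Notation.* The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide absolute constants. We write $\operatorname{osc}f=\max f-\min f$, $a\wedge b=\min(a,b)$, and $[t]$ for the projection of $t$ onto $[0,1]$. The norm $\|\cdot\|$ is Euclidean, $\odot$ is the entrywise product, and $\phi(t)=e^t-1-t$.

## 2 Regularized discrete OT

**Dual of Sinkhorn divergence.** Let $\mu\in\mathbb R^n$ and $\nu\in\mathbb R^m$ be positive probability vectors, $C\ge0$ a cost matrix, and $\eta>0$. We absorb the starting point of the solver into the Gibbs kernel $e^{-C/\eta}$, and call the resulting positive matrix $K$.

Let $V$ be the set of all $N=n+m$ rows and columns. We stack the dual variables as $z=(u,-v)\in\mathbb R^V$, and put $(\nabla z)_{ij}=z_i-z_j$ and $B(z)=K\odot e^{\nabla z}$. The dual objective is
$$\Psi(z)=\mathbf 1_n^\top B(z)\mathbf 1_m-\langle u,\mu\rangle-\langle v,\nu\rangle .$$
Its minimizer $f$ is unique up to an additive constant, and $P^\star=B(f)$ is the optimal plan. Since $P^\star$ has marginals $\mu$ and $\nu$,
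$$\Psi(z)-\Psi(f)=\sum_{ij}P^\star_{ij}\,\phi\big(\nabla(z-f)_{ij}\big)=\mathrm{KL}(P^\star\,|\,B(z)),\tag{1}$$
where KL is the Kullback–Leibler divergence between positive matrices.

**Range of the potentials.** Our bounds involve $D=\operatorname{osc}f$, which is small after a good warm start. For the cold start $K=e^{-C/\eta}/(nm)$, with all $n\mu_i,m\nu_j\in[1/\Lambda,\Lambda]$, one has
$$D\le2\|C\|_\infty/\eta+2\log\Lambda .$$
Indeed, write $P^\star_{ij}=\mu_i\nu_je^{a_i+b_j-C_{ij}/\eta}$ with $\sum_j\nu_je^{b_j}=1$. The marginal equations give $0\le a_i\le\|C\|_\infty/\eta$, and then $|b_j|\le\|C\|_\infty/\eta$.

## 3 Oblivious screening of the dual

**Motivation.** To screen a nonempty set $Z\subseteq V$ is to minimize $\Psi$ subject to $z_Z=0$. We define its *price* by
$$\pi(Z)=\frac{\min_{z_Z=0}\Psi(z)-\Psi(f)}{\Psi(0)-\Psi(f)}
=\frac{\min_{g_Z=f_Z}\sum_{ij}P^\star_{ij}\phi(-\nabla g_{ij})}{\sum_{ij}P^\star_{ij}\phi(-\nabla f_{ij})}\in[0,1],\tag{2}$$
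with $0/0=0$. By (1), this is the relative KL error of the screened plan. Truncating $g$ increases no term, so the minimizer in (2) satisfies
$$\min f\le g\le\max f.\tag{3}$$

An oblivious rule has to be random. Suppose that $K$ has mass one and that a fixed set $Z$ contains two rows. Perturb the marginals of $K$ at those two rows only. Then $z=0$ solves the screened problem, and $\pi(Z)=1$.

**Two geometric lemmas.** Consider any connected weighted graph on $N$ vertices $V$. For $x:V\to\mathbb R^p$, define
$$\mathcal E(x)=\sum_{\{a,b\}}w_{ab}\|x_a-x_b\|^2 .$$
For OT we use the bipartite graph with weights $K_{ij}$, so that $\mathcal E$ is the Hessian form of $\Psi$ at $0$. Linear operators on $\mathbb R^V$ act on such maps $x$ coordinate by coordinate.

The first lemma zeroes half of the coordinates without bias. The second isolates a small set at low energy.

**Lemma 1.** *Let $x:V\to\mathbb R^p$ be injective and $\emptyset\ne W\subseteq V$. There are a vertex $o$, a random set $U\subseteq W$ with $|U|\ge|W|/2$, and a random function $\chi:V\to[0,86]$ vanishing on $U$, such that $Hf=\chi\odot(f-f_o)$ satisfies*
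$$\mathbb E\,Hf=f-f_o\ \text{ for all }f\in\mathbb R^V,\qquad \mathbb E\,\mathcal E(Hx)\lesssim\mathcal E(x).$$

**Lemma 2.** *Let $x:V\to\mathbb R^p$ be injective, $U\subseteq V$, and $s\geq 1$ an integer with $k=|U|/s\ge4$. There are a vertex $o$, a set $Z\subseteq U$ with $|Z|\ge s$, and a function $\chi:V\to[0,1]$ equal to $1$ on $Z$, such that $Rf=\chi\odot(f-f_o)$ satisfies*
$$\mathcal E(Rx)\lesssim\frac{\log k}{k}\,\mathcal E(x).$$

**From one embedding to all potentials.** The next lemma removes the dependence on $x$. It is an instance of the approachability argument of Blackwell (1956), and plays the role that duality plays in oblivious routing (Räcke, 2008).

**Lemma 3.** *Suppose that for every injective $x$ there is a random linear operator $R_x$ with $R_x\mathbf 1=0$ and $\mathbb E\,\mathcal E(R_xx)\le\theta\,\mathcal E(x)$. Then a uniform mixture $R$ of $16N^2$ of these operators satisfies $\mathbb E\,\mathcal E(Rf)\le3\theta\,\mathcal E(f)$ for all $f\in\mathbb R^V$.*

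**The screening rule.** The set $W$ lists the variables that may be screened. Unless stated otherwise, $W=V$.

> **Algorithm 1: Oblivious screening** (weights $w$, set $W$, fraction $0<\gamma\le1/2$)
>
> If $\gamma|W|\le1$, return any singleton of $W$.
>
> **Step 1: halving.** Apply Lemma 3 to the operators of Lemma 1, and draw $(U,H)$ from the mixture. If $\gamma\ge1/16$, return $Z=U$.
>
> **Step 2: localization.** For this $U$ and $s=\lceil\gamma|W|\rceil$, apply Lemma 3 to the operators of Lemma 2. Draw $(Z,R)$ from the mixture and return $Z$.

The three lemmas are constructive. The algorithm uses an expected polynomial number of real operations, symmetric eigendecompositions and standard random draws.

**Proposition 1.** *Algorithm 1 returns $Z\subseteq W$ with $|Z|\ge\gamma|W|$. There is a random linear operator $T$, coupled with $Z$, such that for every $f\in\mathbb R^V$:*

1. *$Tf=0$ on $Z$, and $\operatorname{osc}(Tf)\lesssim\operatorname{osc}f$;*
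2. *$\mathbb E\,Tf-f$ is a constant vector;*
3. *$\mathbb E\,\mathcal E(Tf-f)\le\theta_\gamma\,\mathcal E(f)$, where $\theta_\gamma\lesssim\gamma\log(1/\gamma)$.*

In the Euclidean norm, dropping random coordinates and rescaling the others has relative variance $\gamma/(1-\gamma)$. Proposition 1 says that every graph energy allows the same, up to a logarithmic factor, as long as $\gamma\le1/2$.

## 4 Theoretical analysis and guarantees

Our main guarantee concerns the full nonlinear problem. The rule does not need to know $D$.

**Proposition 2.** *Let $K$ be positive, let $0<\gamma\le1/2$, and draw $Z$ by Algorithm 1. For all marginals with $\operatorname{osc}f\le D$,*
$$\mathbb E\,\pi(Z)\lesssim e^{\mathcal O(D)}\,\gamma\log\frac1\gamma
\qquad\text{and}\qquad
1-\mathbb E\,\pi(Z)\gtrsim1\wedge\frac{\log(1/\gamma)}{D}.$$

To discuss optimality, define the informed and oblivious prices
$$\Theta_{\rm inf}(\gamma,D)=\sup_K\,\sup_{\mu,\nu}\,\min_Z\pi(Z),\qquad
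\Theta_{\rm obl}(\gamma,D)=\sup_K\,\inf_{\text{law of }Z}\,\sup_{\mu,\nu}\mathbb E\,\pi(Z).$$
Here $K$ has any size, $|Z|\ge\gamma N$, and the marginals satisfy $\operatorname{osc}f\le D$. Clearly $\Theta_{\rm inf}\le\Theta_{\rm obl}$.

**Proposition 3.** *For all $0<\gamma<1$ and $D>0$, one has $\Theta_{\rm inf}(\gamma,D)=1/\lfloor1/\gamma\rfloor$.*

Thus some half of the variables always closes half of the gap, for every $\eta$. Any smaller fraction may close an arbitrarily small part of it. In particular, the condition $\gamma\le1/2$ in Proposition 2 cannot be relaxed.

**Proposition 4.** *For all $0<\gamma\le1/2$ and $D>0$,*
$$\Theta_{\rm obl}(\gamma,D)\ge\frac\gamma3\log\frac1\gamma
\qquad\text{and}\qquad
1-\Theta_{\rm obl}(\gamma,D)\lesssim\frac{\log(1/\gamma)}{D}.$$

Together, these results answer our question. For $\gamma>1/2$, both prices equal $1$. For $\gamma\le1/2$,
$$\Theta_{\rm obl}(\gamma,D)\asymp\gamma\log\frac1\gamma\quad(0<D\le1),\qquad
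1-\Theta_{\rm obl}(\gamma,D)\asymp1\wedge\frac{\log(1/\gamma)}D\quad(D>0).$$
The factor $e^{\mathcal O(D)}$ in Proposition 2 is also necessary, because the price exceeds $1/2$ once $D$ is a large multiple of $\log(1/\gamma)$.

## 5 Consequences

### 5.1 Separate budgets for rows and columns

Screenkhorn has one budget for rows and one for columns. Its screened rows share one value of $u$, and its screened columns share one value of $v$. Our conclusions carry over to this format.

**Corollary 1.** *Suppose that at least $\gamma n$ rows and $\gamma m$ columns must be screened, and that the two shared values are optimized with the free variables. Then there is an oblivious rule with the guarantees of Proposition 2. The bounds of Proposition 4 hold with $\gamma/2$ in place of $\gamma$, and the informed price is at least $1/\lfloor1/\gamma\rfloor$.*

Consequently, when fewer than half of the rows and columns are kept, no choice of sets and thresholds can guarantee to close a fixed fraction of the gap.

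### 5.2 Repeated screening

Replace $K$ by the screened plan and screen again, with $\gamma=1/2$. By (3), the range of the remaining potential never increases. Proposition 2 therefore gives, for the plan $P^t$ after $t$ rounds and an absolute constant $c>0$,
$$\mathbb E\,\mathrm{KL}(P^\star|P^t)\le\Big(1-\frac c{1+D}\Big)^t\,\mathrm{KL}(P^\star|K).$$
The number of rounds is linear in $\|C\|_\infty/\eta$, whereas the linear rate of Kostic et al. (2022) depends exponentially on this ratio. Our rounds are much more expensive than theirs, so this compares progress per block and not running time.

### 5.3 Laplacian systems

Let $L$ be the Laplacian of a connected weighted graph. Let $S_Z$ be its Schur complement onto $Z$, padded with zeros, so that $f^\top S_Zf=\min_{h_Z=0}\mathcal E(f-h)$.

**Corollary 2.** *For $0<\gamma\le1/2$, the set drawn by Algorithm 1 satisfies*
$$\mathbb E\,S_Z\preceq\frac{\theta_\gamma}{1+\theta_\gamma}\,L.$$

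If $f$ is the current error in a Laplacian system, then $f^\top S_Zf$ is the energy of the error after an exact update of the block $V\setminus Z$. Blocks of at most $N/2$ vertices therefore give an absolute contraction factor on every graph.

## 6 Conclusion

The variables to be screened can be chosen from the kernel alone. This works for exactly the budgets at which informed screening works, and for potentials of bounded range it loses only a logarithmic factor.

These results describe what a budget can achieve. Our constants are large, the construction costs more than a single Sinkhorn solve, and we claim no practical speed-up. It remains open whether a rule with the same guarantees can be sampled in time nearly linear in $nm$.

## References

- M. Z. Alaya, M. Bérar, G. Gasso, A. Rakotomamonjy (2019). Screening Sinkhorn algorithm for regularized optimal transport. *NeurIPS*.
- N. Alon, L. Babai, A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.
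- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*.
- M. Cuturi (2013). Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*.
- R. M. Gower, P. Richtárik (2015). Randomized iterative methods for linear systems. arXiv:1506.03296.
- L. Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- V. Kostic, S. Salzo, M. Pontil (2022). Convergence of batch Greenkhorn for regularized multimarginal optimal transport. arXiv:2112.00838.
- J. R. Lee, S. Oveis Gharan, L. Trevisan (2012). Multi-way spectral partitioning and higher-order Cheeger inequalities. *STOC*.
- R. R. Mettu, C. G. Plaxton (2003). The online median problem. *SIAM J. Comput.* 32.
- H. Räcke (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.
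- A. Rodomanov, D. Kropotov (2020). A randomized coordinate descent method with volume sampling. arXiv:1904.04587.
- A. Schild (2018). A Schur complement Cheeger inequality. arXiv:1811.10834.
- X. Su, Z. Fang, H. Kasai (2023). Safe screening for unbalanced optimal transport. Preprint.
- S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht (2017). Breaking locality accelerates block Gauss–Seidel. arXiv:1701.03863.
- F. X.-F. Ye, Y. C. F. Lim, N. Wang, D. Wertheimer (2026). FlashSinkhorn 2: block-sparse entropic optimal transport. arXiv:2610.02395.

## 7 Supplementary material

### 7.1 Proof of Lemma 1

Let $\sigma\in\{\pm1\}^p$ have uniform, 4-wise independent coordinates. A sample space of size $\mathcal O(p^2)$ suffices (Alon et al., 1986). Since $\mathbb E\langle\sigma,y\rangle^2=\|y\|^2$ and $\mathbb E\langle\sigma,y\rangle^4\le3\|y\|^4$, the Paley–Zygmund inequality gives
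$$\mathbb P\big(|\langle\sigma,y\rangle|\ge\|y\|/2\big)\ge3/16.\tag{4}$$

Let $m_\sigma$ be a median of $(\langle\sigma,x_a\rangle)_{a\in W}$. For $a\in V$, put
$$Y_a=\langle\sigma,x_a\rangle-m_\sigma,\qquad t_a=\max\{t:\mathbb P(|Y_a|\ge t)\ge3/32\}.$$
As $|Y_a|+|Y_b|\ge|\langle\sigma,x_a-x_b\rangle|$, inequality (4) implies $\max(t_a,t_b)\ge\|x_a-x_b\|/4$. Choose $o$ with $t_o$ minimal, and put $\ell_a=\|x_a-x_o\|$. Then $t_a\ge\ell_a/4$ for every $a$.

With an independent uniform sign $\epsilon$, define
$$U=\{a\in W:\epsilon Y_a\le0\},\qquad h_a=(\epsilon Y_a)_+\wedge\ell_a,\qquad\bar h_a=\mathbb Eh_a\ge\tfrac3{256}\ell_a .$$
Put $\chi_a=h_a/\bar h_a$ for $a\ne o$, and $\chi_o=0$. Then $|U|\ge|W|/2$, $0\le\chi\le86$, $\chi$ vanishes on $U$, and $\mathbb EHf=f-f_o$.

For the energy, put $y_a=(x_a-x_o)/\bar h_a$ and $y_o=0$. Then $\|y_a\|\le86$ and $(Hx)_a=h_ay_a$. For $b\ne o$,
$$(Hx)_a-(Hx)_b=(h_a-h_b)y_a+\chi_b\big((\bar h_b-\bar h_a)y_a+x_a-x_b\big).$$
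Moreover $|h_a-h_b|\le\max\{|\langle\sigma,x_a-x_b\rangle|,\|x_a-x_b\|\}$, so
$$(\bar h_a-\bar h_b)^2\le\mathbb E(h_a-h_b)^2\le2\|x_a-x_b\|^2 .$$
Hence $\mathbb E\|(Hx)_a-(Hx)_b\|^2\lesssim\|x_a-x_b\|^2$. Summing over the edges finishes the proof. ∎

### 7.2 Proof of Lemma 2

We construct at least $k/24$ candidates whose energies sum to $\mathcal O(\log k)\,\mathcal E(x)$. The scheme of projecting, partitioning at random and merging pieces comes from Lee et al. (2012). Here the scale varies from point to point, and each merged set needs a common center. We select centers as in Mettu and Plaxton (2003).

*Scales and centers.* For $y\in\mathbb R^p$, let $r(y)$ be the distance from $y$ to its $4s$-th nearest point of $x(U)$. This function is positive and 1-Lipschitz. Write $r_a=r(x_a)$.

Scan $U$ by increasing $r_a$. Declare $a$ a *center* if the closed ball of radius $r_a$ about $x_a$ is disjoint from the balls of all earlier centers. There are at most $k/4$ centers, and each $a\in U$ has a center within distance $2r_a$.

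*Projection.* Let $d=\lceil\log(20k)\rceil$, and let $\Gamma$ be a $d\times p$ matrix with independent $\mathcal N(0,625/d)$ entries. The Chernoff bound for the chi-square tail at $\beta d$ is $(\beta e^{1-\beta})^{d/2}$. Hence, for $y\neq0$, each of the events
$$\|\Gamma y\|\le2e\|y\|\quad(y\text{ is \emph{shrunk}}),\qquad\|\Gamma y\|\ge75\|y\|\quad(y\text{ is \emph{stretched}})$$
has probability at most $e^{-d}$. Call $a\in U$ *good* if both conditions below hold:

- for no center $o\ne a$ is $x_a-x_o$ shrunk or stretched;
- $x_a-x_b$ is shrunk for at most $s$ vertices $b\in U\setminus\{a\}$.

By the union bound and Markov's inequality, $a$ fails to be good with probability at most $(k/2+k)e^{-d}<0.1$.

*Cells.* Take an independent Poisson process of points $(\xi,t)\in\mathbb R^d\times(0,\infty)$ with intensity $d\xi\,dt/(\omega_dt^{d+1})$, where $\omega_d$ is the volume of the unit ball. Define
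$$\psi_{\xi,t}(y)=\Big[1-d\Big(\frac{\|\Gamma y-\xi\|}t-1\Big)\Big]\cdot\Big[2-\Big|\log\frac{r(y)}t\Big|\Big],$$
where the brackets denote projection onto $[0,1]$. The *cell* of $(\xi,t)$ is $\{a\in U:\psi_{\xi,t}(x_a)=1\}$.

For fixed $y$, the set of $(\xi,t)$ with $\psi_{\xi,t}(y)=1$ has intensity measure $2$. The set where $\psi_{\xi,t}(y)>0$ has measure $4(1+1/d)^d\le4e$. On the latter set $t\ge e^{-2}r(y)$, and the derivative $\partial$ along a line of unit direction $\zeta$ satisfies, almost everywhere,
$$|\partial\psi_{\xi,t}(y)|\le\frac dt\Big|\Big\langle\Gamma\zeta,\frac{\Gamma y-\xi}{\|\Gamma y-\xi\|}\Big\rangle\Big|+\frac1{r(y)}.$$
When we integrate over $\xi$, the direction of $\Gamma y-\xi$ is uniform. The squared inner product therefore averages to $\mathbb E\|\Gamma\zeta\|^2/d=625/d$. Thus, at almost every point of the line,
$$\mathbb E\sum_{(\xi,t)}\big(\psi_{\xi,t}^2+r^2|\partial\psi_{\xi,t}|^2\big)\lesssim d.\tag{5}$$

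Label each cell by a center $o$ minimizing $\|\Gamma x_o-\xi\|$. Suppose the cell contains a good vertex $a$. We record two consequences.

First, every other $b$ in the cell has $\|\Gamma(x_a-x_b)\|\le2t\le2er_a$. So either $\|x_a-x_b\|<r_a$, or $x_a-x_b$ is shrunk. The cell therefore has at most $5s$ vertices.

Second, comparison with a center within $2r_a$ of $x_a$ gives $\|\Gamma(x_a-x_o)\|\le2t+150r_a\le156r_a$. Since $x_a-x_o$ is zero or not shrunk,
$$\|x_a-x_o\|\le30r_a.\tag{6}$$

*Merging.* A vertex of $U$ is good and lies in some cell with probability at least $0.9-e^{-2}>3/4$. With probability at least $1/2$, this holds for at least half of $U$. On that event, assign each such vertex to one cell containing it.

For each center, go through the cells bearing its label and collect them into groups. Close a group as soon as it has at least $s$ assigned vertices. A closed group then has at most $6s$ of them. Fewer than $s$ vertices per center are left over, hence at most $|U|/4$ in total. So there are at least $k/24$ closed groups.

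*Energy.* For a closed group $G$ with label $o$, put
$$\chi_G(y)=\Big[31-\frac{\|y-x_o\|}{r(y)}\Big]\max_{(\xi,t)\in G}\psi_{\xi,t}(y),\qquad g_G(y)=\chi_G(y)(y-x_o).$$
By (6), $\chi_G=1$ at the vertices assigned to $G$. The map $y\mapsto[31-\|y-x_o\|/r(y)](y-x_o)$ has norm at most $31r(y)$ and derivative at most $1+31\cdot32$. Each cell belongs to at most one group, so
$$\sum_G\|\partial g_G\|^2\lesssim\sum_{(\xi,t)}\big(\psi_{\xi,t}^2+r^2|\partial\psi_{\xi,t}|^2\big).$$

Integrate along the segment from $x_a$ to $x_b$, and apply Cauchy–Schwarz and (5). Summing over the edges gives
$$\mathbb E\sum_G\mathcal E(g_G\circ x)\lesssim d\,\mathcal E(x).$$
By Markov's inequality, with probability at least $1/4$ there are at least $k/24$ groups and their total energy is $\mathcal O(d)\,\mathcal E(x)$. Take the group of least energy, with its assigned vertices as $Z$ and $\chi=\chi_G\circ x$. Only the nonempty cells need to be sampled, and their expected number is at most $2|U|$. ∎

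### 7.3 Proof of Lemma 3

Equip $\mathbb R^V/\mathbb R\mathbf 1$ with the norm $\sqrt{\mathcal E}$. Each random operator $R$ defines a positive semidefinite operator $M$ by $\langle f,Mf\rangle=\mathbb E\,\mathcal E(Rf)$.

Let $X$ be positive definite, with orthonormal eigenvectors $e_i$ and eigenvalues $\lambda_i$. The map $x=(\sqrt{\lambda_i}\,e_i)_i$ is injective, so the hypothesis supplies an $M$ with $\operatorname{tr}(XM)\le\theta\operatorname{tr}X$.

Start from $S_0=0$. Given $S_t$, with positive part $S_t^+$, apply this observation to
$$X=S_t^+/\operatorname{tr}S_t^++I/N,$$
omitting the first term if $S_t^+=0$. Call the result $M_{t+1}$, and set $S_{t+1}=S_t+M_{t+1}-2\theta I$. Since $\operatorname{tr}X\le2$,
$$\operatorname{tr}\big(S_t^+(M_{t+1}-2\theta I)\big)\le0,\qquad\operatorname{tr}M_{t+1}\le2\theta N .$$
The Frobenius norm $\|S^+\|_F$ is the distance from $S$ to the negative semidefinite cone. Therefore
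$$\|S_{t+1}^+\|_F^2\le\|S_t^++M_{t+1}-2\theta I\|_F^2\le\|S_t^+\|_F^2+16\theta^2N^2 .$$
At $t=16N^2$ we obtain $S_t/t\preceq\theta I$, that is, $\frac1t\sum_{i\le t}M_i\preceq3\theta I$. ∎

### 7.4 Proof of Proposition 1

If $\gamma|W|\le1$ and $Z=\{o\}$, take $Tf=f-f_o$.

Otherwise, Lemmas 1 and 3 show that $H$ has properties 1 and 2 for the set $U$, and that $\mathbb E\,\mathcal E(Hf)\lesssim\mathcal E(f)$ for all $f$. If $\gamma\ge1/16$, take $T=H$.

In the remaining case $s\le2\gamma|W|$, so $4\le1/(4\gamma)\le k\le1/\gamma$. By Lemmas 2 and 3, the operator $Rf=\chi\odot(f-f_o)$ of Step 2 satisfies
$$\mathbb E\,\mathcal E(Rf)\lesssim\gamma\log(1/\gamma)\,\mathcal E(f).$$
Let $\bar R=\mathbb ER$, with the expectation taken over both steps. We use $H$ to remove the bias:
$$Tf=(f-f_o)-Rf+H\bar Rf .$$
This vector vanishes on $Z$, because $\chi=1$ there and $Z\subseteq U$. The oscillation bound follows from $\operatorname{osc}(Rf)\le\operatorname{osc}f$. Property 2 holds because $\mathbb EH\bar Rf$ equals $\bar Rf$ up to a constant. Finally, by Jensen's inequality,
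$$\mathbb E\,\mathcal E(Tf-f)\lesssim\mathbb E\,\mathcal E(Rf)+\mathcal E(\bar Rf)\le2\,\mathbb E\,\mathcal E(Rf).\qquad∎$$

### 7.5 Proof of Proposition 2

We test the screened problem at $z=\tau Tf$. Damping by the range of the potential is familiar from box-constrained Newton methods (Cohen et al., 2017).

Let $y=\nabla(Tf-f)$. Proposition 1 gives $\mathbb Ey=0$ and $|y_{ij}|\lesssim D$. Using $\phi(t)\le t^2e^{|t|}/2$,
$$\mathbb E\Psi(\tau Tf)-\Psi(\tau f)=\sum_{ij}K_{ij}e^{\tau\nabla f_{ij}}\,\mathbb E\phi(\tau y_{ij})\le\tfrac12\theta_\gamma\tau^2e^{\mathcal O(\tau D)}\mathcal E(f).\tag{7}$$

The function $\Delta(\tau)=\Psi(0)-\Psi(\tau f)$ is concave and nondecreasing on $[0,1]$, with $\Delta(0)=0$ and $-\Delta''(t)\ge e^{-tD}\mathcal E(f)$. For $0<\tau\le\tau_0\le1$, integration by parts gives
$$\Delta(\tau)\ge\frac\tau{\tau_0}\Delta(\tau_0)\ge-\frac\tau{\tau_0}\int_0^{\tau_0}t\Delta''(t)\,dt\ge\tfrac12\tau\tau_0e^{-\tau_0D}\mathcal E(f).$$
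Thus (7) is at most $\theta_\gamma e^{c_1\tau_0D}(\tau/\tau_0)\Delta(\tau)$, for an absolute constant $c_1$. Since $\Delta(\tau)\ge\tau\Delta(1)$,
$$1-\mathbb E\pi(Z)\ge\tau\Big(1-\theta_\gamma e^{c_1\tau_0D}\frac\tau{\tau_0}\Big).\tag{8}$$
When the right side is negative, (8) holds trivially.

Taking $\tau=\tau_0=1$ proves the first bound. For the second, choose an absolute $\gamma_0>0$ such that $\theta_\gamma\le\sqrt\gamma/2$ whenever $\gamma\le\gamma_0$.

- If $\gamma\le\gamma_0$, take $\tau=\tau_0=1\wedge\frac{\log(1/\gamma)}{2c_1D}$.
- If $\gamma>\gamma_0$, take $\tau_0=1\wedge D^{-1}$ and $\tau=\tau_0/\big(2(1+\theta_\gamma)e^{c_1}\big)$.

In both cases the right side of (8) is at least $\tau/2$, and $\tau\gtrsim1\wedge\frac{\log(1/\gamma)}D$. ∎

### 7.6 Proof of Proposition 3

Put $q=\lfloor1/\gamma\rfloor$.

*Upper bound.* We use truncations, as in proofs of Cheeger-type inequalities (see Schild, 2018). Let $s=\lceil\gamma N\rceil$, so that $q(s-1)\le N-1$. For $0\le l\le q$, let $t_l$ be the $(1+l(s-1))$-th smallest entry of $f$.

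For $1\le l\le q$, let $g^l$ be $f$ truncated to the interval from $t_{l-1}$ to $t_l$. It agrees with $f$ on a set $Z_l$ of size at least $s$. On each entry, $\nabla g^l_{ij}=\lambda_l\nabla f_{ij}$ with $\lambda_l\ge0$ and $\sum_l\lambda_l\le1$. Convexity gives $\phi(\lambda t)\le\lambda\phi(t)$ for $0\le\lambda\le1$. By (2), $\sum_l\pi(Z_l)\le1$, so some $Z_l$ has price at most $1/q$.

*Lower bound.* Index the rows and the columns by $0,\dots,q$, and put $\delta=D/q$. Give row $l$ and column $l$ the potential $f=\delta l$. Set $P^\star_{ij}=\epsilon^{|i-j|}$ and $K=P^\star\odot e^{-\nabla f}$. We omit the normalization of $P^\star$, which does not affect (2).

With $\Phi(t)=\phi(t)+\phi(-t)$, the denominator of (2) is $\epsilon q\Phi(\delta)+o(\epsilon)$ as $\epsilon\to0$. Since $\gamma N>2$, every admissible $Z$ contains variables with two different indices $a<b$.

By (3), the minimizers $g$ are bounded. Their objective tends to zero, so any limit point takes a common value $g_l$ on row $l$ and column $l$. Also $g_b-g_a=(b-a)\delta$. Along the corresponding subsequence, the numerator divided by $\epsilon$ has lower limit at least
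$$\sum_{l=a+1}^b\Phi(g_l-g_{l-1})\ge(b-a)\Phi(\delta)\ge\Phi(\delta),$$
by Jensen's inequality. Hence $\liminf_{\epsilon\to0}\pi(Z)\ge1/q$ for each of the finitely many sets $Z$. ∎

### 7.7 Proof of Proposition 4

For each bound we give a kernel and a finite family of potentials $f$, and we use the marginals of $B(f)$. It suffices to bound the price of every fixed $Z$, averaged over the family.

Our kernels have zero entries and are not normalized. This is harmless. By (2) and (3), for fixed $f$ the price is continuous in $K$ and invariant under rescaling. Each family is an orbit of symmetries of $K$. So after a small constant is added to all entries of $K$, the matrices $B(f)$ still have a common mass, which can be scaled to one.

**The first bound.** As in the lower bound for higher-order Cheeger inequalities (Lee et al., 2012), the logarithm comes from the cube. Let $V=\{\pm1\}^p$, with even vertices as rows and odd vertices as columns. Let $K$ be the adjacency matrix. The potentials are $f^t(x)=\epsilon x_t$ for $1\le t\le p$.

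For uniform $x$, and $x^{(t)}$ its neighbour in direction $t$, put
$$\mathcal D(g)=\tfrac14\sum_t\mathbb E\|g(x)-g(x^{(t)})\|^2 .$$
As $\epsilon\to0$, (2) and (3) show that the average price tends to the minimum of $\mathcal D(g)$ over maps $g:V\to\mathbb R^p$ with $g(x)=x/\sqrt p$ on $Z$. Shrinking $Z$ only lowers this minimum, so we may assume that its density $\gamma'$ satisfies $\gamma\le\gamma'\le\gamma+2^{-p}$.

Let $G=\|g-\mathbb Eg\|$. The Poincaré and logarithmic Sobolev inequalities on the cube (Gross, 1975) give
$$\mathbb EG^2\le\mathcal D(g),\qquad\operatorname{Ent}(G^2)\le2\mathcal D(G)\le2\mathcal D(g).$$
Apply the variational inequality $\mathbb E(G^2h)\le\operatorname{Ent}(G^2)+\mathbb EG^2\cdot\log\mathbb Ee^h$ with $h=\mathbf 1_Z\log(1/\gamma')$. As $\mathbb Ee^h\le2$,
$$\log(1/\gamma')\,\mathbb E(G^2\mathbf 1_Z)\le3\mathcal D(g).$$
Bessel's inequality gives $\|\mathbb E(x\mid Z)\|^2\le1/\gamma'$. Therefore
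$$\mathbb E(G^2\mathbf 1_Z)\ge\gamma'\big(1-\|\mathbb E(x\mid Z)\|^2/p\big)\ge\gamma'-1/p .$$
Letting $p\to\infty$ proves the first bound.

**The second bound.** We may assume $D\ge2$. Put $l=\lceil2\log_2(1/\gamma)\rceil+9$ and $\alpha=2^{-l}$. Then $\alpha\le\gamma^2/512$ and $l\alpha\le\sqrt\alpha\le\gamma/4$. We will use two cases of Young's inequality:
$$\lambda y\le\phi(y)+\lambda^2\quad(\lambda\ge-1),\qquad\lambda y\le\phi(y)+\lambda\log(1+\lambda)\quad(\lambda\ge0).\tag{9}$$

*The instance.* The rows are the $n=2^p$ points of $Q=\{\pm1\}^p$. The columns are the edges of the cube and the *words* $j=(j_1,\dots,j_l)\in Q^l$. For an edge $j$, set $K_{ij}=\frac2n\mathbf 1\{i\in j\}$. For a word $j$, set
$$K_{ij}=\frac{\#\{t:j_t=i\}}{l\,n^l}\ \text{ if $i$ occurs in $j$},\qquad K_{ij}=\frac{e^{-D}}{n^{l+1}}\ \text{ otherwise}.$$
Let $A$ be a uniformly random subcube of codimension $l$, and let $\bar A=Q\setminus A$. Take $f=D$ on $A$ and on all columns that meet $A$, and $f=0$ elsewhere.

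Fix $Z$ with $|Z|\ge\gamma N$, and any $z$ vanishing on $Z$. For large $p$, the set $Z$ contains at least a fraction $\gamma/2$ of the words. We split
$$\Psi(0)-\Psi(z)=\sum_{ij}\big(P^\star_{ij}\nabla z_{ij}-K_{ij}(e^{\nabla z_{ij}}-1)\big)$$
according to the value of $\nabla f_{ij}$.

- An entry with $\nabla f_{ij}=-D$ contributes at most $K_{ij}$. These entries have total $K$-mass at most $2l\alpha$ on edges and $2l\alpha$ on words.
- The nonzero entries with $\nabla f_{ij}=D$ form $A\times\bar A^l$. There $P^\star$ is uniform, with mass $\beta=\alpha(1-\alpha)^l$, and $\alpha/2\le\beta\le\alpha$.
- An entry with $\nabla f_{ij}=0$ contributes $-K_{ij}\phi(\nabla z_{ij})$. Let $F_1$ and $F_0$ be the sums of $K_{ij}\phi(\nabla z_{ij})$ over such entries with $i\in A$ and $i\in\bar A$, respectively.

Writing $\mathbb E_S$ for the average over a set $S$, we obtain
$$\Psi(0)-\Psi(z)\le(4l+1)\alpha+\beta\big(\mathbb E_Az-\mathbb E_{\bar A^l}z\big)-F_1-F_0.\tag{10}$$
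By (1), the entries in $A\times\bar A^l$ also give
$$\Psi(0)-\Psi(f)\ge\beta\phi(-D)\ge\alpha(D-1)/2.\tag{11}$$

*The average over $\bar A^l$.* Let $j$ be uniform in $\bar A^l$, and let $t\ne t'$ be a uniform pair of positions. Put $\omega=\mathbb E|z_{j_t}-z_j|$ and $\bar z=\mathbb E_{\bar A}z$. The letters $j_t$ and $j_{t'}$ are independent, so
$$\mathbb E|z_{j_t}-\bar z|\le\mathbb E|z_{j_t}-z_{j_{t'}}|\le2\omega,\qquad\mathbb E|z_j-\bar z|\le3\omega .$$
Now $z_j=0$ with probability at least $\gamma/2-l\alpha\ge\gamma/4$. Hence $|\bar z|\le12\omega/\gamma$ and $|\mathbb Ez_j|\le15\omega/\gamma$. Apply (9) with $\lambda=\pm30\alpha/\gamma$, and use $(1-\alpha)^l\ge1/2$:
$$\alpha|\mathbb E_{\bar A^l}z|\le\tfrac12\mathbb E\phi(z_{j_t}-z_j)+450\alpha^2/\gamma^2\le F_0+\alpha.\tag{12}$$

*The average over $A$.* Let $w_i=n\sum_jK_{ij}$, where the sum is over the words in $Z$ that contain $i$. Put $Y=\{i:w_i\ge\gamma/(4l)\}$.

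The words in $Z$ with a letter outside $Y$ make up a fraction at most $\sum_{i\notin Y}lw_i/n\le\gamma/4$ of all words. Hence $(|Y|/n)^l\ge\gamma/4>2^{-l}$, and so $|Y|\ge n/2$.

Let $\rho$ be the density of $Y$ in $A$. Its mean is at least $1/2$. By Parseval's identity its variance is at most $l/p$, because a given nonempty set of coordinates lies among the $l$ fixed ones with probability at most $l/p$. So $\rho\ge1/4$ with probability at least $1-16l/p$. Assume this event.

For $i\in A\cap Y$, inequality (9) with $\lambda=1/(\rho w_i)$ gives
$$z_i/\rho\le w_i\phi(z_i)+\rho^{-1}\log(1+16l/\gamma).\tag{13}$$

On $A$, the function $b=1-\mathbf 1_Y/\rho$ has mean zero, oscillation at most $4$, and variance at most $3$. Write $b=\sum_tb_t$ as the sum of its martingale differences along the free coordinates of $A$. Each $b_t$ is odd in coordinate $t$, with $|b_t|\le2$ and $\sum_t\mathbb E_Ab_t^2\le3$.

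Let $e(i,t)$ be the edge at $i$ in direction $t$. Since $z_{e(i,t)}$ is even in coordinate $t$, inequality (9) with $\lambda=b_t/2$ gives
$$\mathbb E_A(bz)=\sum_t\mathbb E_A\big(b_t(i)(z_i-z_{e(i,t)})\big)\le2\sum_t\mathbb E_A\phi(z_i-z_{e(i,t)})+\tfrac32.\tag{14}$$

We have $\mathbb E_Az=\mathbb E_A(z\mathbf 1_Y/\rho)+\mathbb E_A(bz)$. After multiplication by $\alpha=|A|/n$, the $\phi$-terms from (13) and (14) are disjoint parts of $F_1$: the former come from screened words and the latter from edges. Therefore
$$\alpha\,\mathbb E_Az\le F_1+\alpha\big(\tfrac32+\log(1+16l/\gamma)\big)\le F_1+\mathcal O(l\alpha).\tag{15}$$

*Conclusion.* The right sides of (12) and (15) are nonnegative, and $\beta\le\alpha$. So (10) is $\mathcal O(l\alpha)$, uniformly in $z$. By (11), the average of $1-\pi(Z)$ over $A$ is at most $\mathcal O(l/D)+16l/p$. Let $p\to\infty$. ∎

### 7.8 Proofs of Corollaries 1 and 2

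For Corollary 1, apply Proposition 1 with $W$ the set of rows, obtaining $(Z_1,T_1)$. Contract $Z_1$ to a single vertex. Since $T_1f$ vanishes on $Z_1$, it defines a function on the contracted graph with the same energy. Apply Proposition 1 to that graph with $W$ the set of columns, obtaining $(Z_2,T_2)$.

The vector $Tf=T_2T_1f$ is constant on $Z_1$ and on $Z_2$. It is unbiased up to a constant, and $\operatorname{osc}(Tf)\lesssim\operatorname{osc}f$. Conditioning on the first draw gives
$$\mathbb E\,\mathcal E(Tf-f)\le\big(\theta_\gamma+\theta_\gamma(1+\theta_\gamma)\big)\mathcal E(f).$$
The proof of Proposition 2 now applies unchanged.

For the lower bounds, subtract a constant so that $z$ vanishes on the screened columns. In both examples of Section 7.7 the columns make up at least half of $V$, so those examples apply with $\gamma/2$. In the example of Section 7.6 we have $\gamma m>1$, so the screened columns contain two different indices, which is all that the argument uses.

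For Corollary 2, take $h=Tf/(1+\theta_\gamma)$. Properties 2 and 3 of Proposition 1 give
$$\mathbb E\,\mathcal E(f-h)\le\frac{\theta_\gamma^2+\theta_\gamma}{(1+\theta_\gamma)^2}\,\mathcal E(f)=\frac{\theta_\gamma}{1+\theta_\gamma}\,\mathcal E(f).\qquad∎$$
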